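# A short proof of the 4- and 8-approximation guarantees for the metric *a priori* TSP with independent activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *a priori* traveling salesman problem, a tour through all points is fixed in advance and then shortcut to a random set of active points. For symmetric metric distances and independently activated points, Shmoys and Talwar gave a randomized 4-approximation algorithm and a deterministic 8-approximation algorithm. We give a short, self-contained proof of both results, for arbitrary activation probabilities and relative to the expected length of the best tour in hindsight. The proof uses no linear programming and does not treat instances without an always-active point separately. The deterministic guarantee follows from the two inequalities behind the randomized one, applied a second time with the roles of the sample and the active set exchanged.

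## 1 Introduction

Many stochastic optimization problems can be approximated by drawing one scenario, solving it, and adapting the solution to the scenario that actually occurs. Such algorithms are often much easier to analyze than to derandomize. The method of conditional expectations asks for the expected cost of solving a random scenario, and this quantity may be hard to compute.

The *a priori* traveling salesman problem (TSP), which goes back to Jaillet [1] and Bertsimas [2], is a case in point. We are given a finite set $N$ of points with symmetric distances satisfying the triangle inequality. Each point $j$ is active with a given probability $p_j$, independently of the others. We must choose a tour of $N$ that minimizes the expected length remaining after the inactive points are skipped.

Shmoys and Talwar [3] gave a randomized 4-approximation algorithm and a deterministic 8-approximation algorithm for this problem. Garg, Gupta, Leonardi, and Sankowski [4] independently obtained a randomized constant guarantee. Van Zuylen [5] improved the deterministic ratio to 6.5. Blauth, Neuwohner, Puhlmann, and Vygen [6] reached 3.1 with randomization and 5.9 without. To our knowledge, every previous deterministic algorithm with ratio at most 8 solves a linear programming relaxation, following Williamson and van Zuylen [7].

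In this paper we reprove both theorems of [3]. The algorithm is essentially the one given there, which in turn derives from the sampling algorithms of [8, 9]: build a tour on a sample, and attach every other point to its nearest sampled point. The detour bound and the nearest-neighbor charging argument that we use are also from [3] (see [10] for a recent account). We make two changes.

The first concerns instances in which no point is certain to be active. Shmoys and Talwar condition on sets with at least two points, and then need a lemma and two propositions to control the resulting dependence. We condition only on nonempty sets. A single cancellation then replaces that argument.

The second and main change concerns derandomization. The optimal tour of a candidate sample is no longer than the optimal tour of a random active set, plus the round trips from the sample to that set. The expected length of the latter tour is hard to compute, but *it does not depend on the candidate*, so we never need to compute it. The expected length of the round trips has an explicit formula. This removes the linear program with exponentially many cut constraints, the bound on its value, and the rounding of fractional Steiner trees.

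Bounding a cost by a fixed backbone plus one connection per point is a familiar idea. It appears in the estimator of [7] and in core detouring [11]. Moreover, Shmoys and Talwar bound the value of their linear program by averaging tours and nearest-neighbor assignments over the active set. Our observation is that such an average can serve as the estimator itself.

## 2 The approximation algorithm

### 2.1 Preliminaries

Let $N=\{1,\dots,n\}$, and let $c(i,j)$ be the distance between $i$ and $j$. A tour of a set is a cyclic ordering of it, and $c(\tau)$ denotes the length of the tour $\tau$. Tours of at most one point have length 0. We write $\tau_X$ for $\tau$ shortcut to $X$, and $TSP(X)$ for the length of a shortest tour of $X$. Let $c(j,Y)=\min_{y\in Y}c(j,y)$, with the convention $c(j,\emptyset)=0$, and write $X-j$ for $X\setminus\{j\}$.

Let $A$ be the random active set. The objective value of a tour $\tau$ of $N$ is $E[c(\tau_A)]$, so the optimal value is at least $E[TSP(A)]$. All our guarantees are relative to this lower bound.

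We may assume that $z=\Pr[A\neq\emptyset]$ is positive, since otherwise every tour has value 0. Let $R$ and $S$ be independent random sets, each distributed as $A$ conditioned on $A\ne\emptyset$. We think of $R$ as the real active set and $S$ as a sample. Define

$$\mathrm{cost}(\tau)=E[c(\tau_R)]=\frac{E[c(\tau_A)]}{z},\qquad L=E[TSP(R)]=\frac{E[TSP(A)]}{z}.$$

Both quantities are scaled by the same factor, so it suffices to compare $\mathrm{cost}(\tau)$ with $L$.

For nonempty sets $X,Y\subseteq N$, define

$$\Delta(X,Y)=\begin{cases}\sum_{j\in X}c(j,Y)&\text{if }|X|\ge2,\\[2pt] 0&\text{if }|X|=1.\end{cases}$$

The analysis rests on two inequalities for $\Delta$.

**Lemma 1** *Any tour $\sigma$ of a nonempty set $Y\subseteq N$ can be extended in polynomial time to a tour $\tau$ of $N$ such that, for every nonempty $X\subseteq N$,*

$$c(\tau_X)\le c(\sigma)+2\Delta(X,Y).$$

*In particular, $TSP(X)\le TSP(Y)+2\Delta(X,Y)$.*

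*Proof.* Attach each point outside $Y$ to a nearest point of $Y$. Form $\tau$ from $\sigma$ by inserting, immediately after each $y\in Y$, the points attached to $y$ in any order.

If $|X|=1$, then $c(\tau_X)=0$. Otherwise, walk along $\sigma$, and from each $y$ make a round trip to each point of $X$ attached to $y$, in the order given by $\tau$. This closed walk has length $c(\sigma)+2\Delta(X,Y)$, and $\tau_X$ is obtained from it by shortcutting. For the last claim, take $\sigma$ to be a shortest tour of $Y$. ∎

**Lemma 2** $\;E[\Delta(S,R)]=E[\Delta(R,S)]\le L.$

*Proof.* The equality holds because $R$ and $S$ are independent and identically distributed. By their independence,

$$E[\Delta(R,S)]=\sum_{j\in N}\Pr[\,j\in R,\ |R|\ge2\,]\cdot E[c(j,S)].\tag{1}$$

Since $\Pr[A-j\ne\emptyset]\le z$ and $c(j,A)\le c(j,A-j)$, the two factors satisfy

$$\Pr[\,j\in R,\ |R|\ge 2\,]=\frac{p_j\Pr[A-j\neq\emptyset]}{z}\le p_j,\qquad E[c(j,S)]=\frac{E[c(j,A)]}{z}\le\frac{E[c(j,A-j)]}{z}.$$

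The set $A-j$ is independent of the event $j\in A$, and therefore

$$E[\Delta(R,S)]\le\frac1z\sum_{j\in N}p_j\,E[c(j,A-j)]=\frac1z\,E\Big[\sum_{j\in A}c(j,A-j)\Big]\le\frac{E[TSP(A)]}{z}=L.$$

The last inequality holds for each outcome of $A$. If $|A|\ge2$, the edge leaving $j$ in a shortest tour of $A$ has length at least $c(j,A-j)$. If $|A|\le1$, the sum is 0. ∎

### 2.2 The randomized algorithm

Given a nonempty set $U\subseteq N$, double a minimum spanning tree on $U$ and shortcut an Euler tour of the result. A tour of $U$ contains a spanning tree, so this gives a tour of $U$ of length at most $2\,TSP(U)$. Let $\tau^U$ be its extension to $N$ by Lemma 1. Taking $X=R$ in that lemma and averaging gives

$$\mathrm{cost}(\tau^U)\le 2\,TSP(U)+2\,E[\Delta(R,U)].\tag{2}$$

The randomized algorithm draws $S$ and returns $\tau^S$. Since $E[TSP(S)]=L$, inequality (2) and Lemma 2 bound its expected cost by $2L+2L=4L$.

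To draw $S$ in polynomial time, choose its smallest element to be $k$ with probability $p_k\prod_{i<k}(1-p_i)/z$. Then include each $i>k$ independently with probability $p_i$. This proves our first theorem.

**Theorem 3.** *For the metric* a priori *TSP with independent activation, a randomized polynomial-time algorithm finds a tour whose expected objective value is at most $4\,E[TSP(A)]$, and hence at most four times the optimum.*

### 2.3 Derandomization

The obstacle to derandomizing (2) is the term $TSP(U)$. We bound it by applying Lemma 1 in the opposite direction, with $X=U$ and $Y=R$. Averaging over $R$ gives

$$TSP(U)\le L+2\,E[\Delta(U,R)].$$

Substituting this into (2), we obtain, for every nonempty $U$,

$$\mathrm{cost}(\tau^U)\le 2L+\Phi(U),\qquad\text{where}\quad \Phi(U)=2\,E[\Delta(R,U)]+4\,E[\Delta(U,R)].\tag{3}$$

By Lemma 2, $E[\Phi(S)]\le 6L$. As $\Phi$ involves only nearest-neighbor distances, the method of conditional expectations applies to it directly.

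**Lemma 4** *A nonempty set $U$ with $\Phi(U)\le E[\Phi(S)]$ can be found in deterministic polynomial time.*

*Proof.* For a nonzero vector $q\in[0,1]^N$, let $S_q$ be the random set that contains each $i$ independently with probability $q_i$, conditioned on being nonempty. Thus $R$ and $S$ are both distributed as $S_p$. Let $z(q)=1-\prod_i(1-q_i)$. For each $j$, order $N$ by nondecreasing distance from $j$, and call this order $\prec_j$. Then

$$w_j(q):=\Pr[\,j\in S_q,\ |S_q|\ge2\,]=\frac{q_j}{z(q)}\Big(1-\prod_{i\ne j}(1-q_i)\Big),$$

$$f_j(q):=E[c(j,S_q)]=\frac1{z(q)}\sum_{k\in N}c(j,k)\,q_k\prod_{i\prec_j k}(1-q_i).$$

Expanding both terms of $\Phi$ as in (1) gives the explicit formula

$$F(q):=E[\Phi(S_q)]=\sum_{j\in N}\big(2\,w_j(p)f_j(q)+4\,w_j(q)f_j(p)\big).$$

Conditioning $S_q$ on $k\in S_q$ or on $k\notin S_q$, when that event has positive probability, amounts to setting $q_k$ to 1 or to 0. Hence one of these two changes gives a nonzero vector without increasing $F$.

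Start from $q=p$. For $k=1,\dots,n$, set $q_k$ to whichever of 0 and 1 gives the smaller value of $F$, excluding the zero vector. Each $q_i$ is always $0$, $1$, or $p_i$, so each evaluation of $F$ takes polynomial time. At the end, $q$ is the incidence vector of a nonempty set $U$, and $\Phi(U)=F(q)\le F(p)=E[\Phi(S)]$. ∎

The deterministic algorithm returns $\tau^U$ for this set $U$. By (3), its cost is at most $2L+6L=8L$.

**Theorem 5.** *For the metric* a priori *TSP with independent activation, a deterministic polynomial-time algorithm finds a tour whose objective value is at most $8\,E[TSP(A)]$, and hence at most eight times the optimum.*

## 3 Conclusions

The double-tree heuristic entered the proof only through its approximation ratio. Suppose that it is replaced by any deterministic $\alpha$-approximation algorithm for the metric TSP. Then the first coefficient in (2) becomes $\alpha$, and (3) becomes

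$$\mathrm{cost}(\tau^U)\le\alpha L+2\,E[\Delta(R,U)]+2\alpha\,E[\Delta(U,R)].$$

The same proof gives ratio $\alpha+2$ with randomization and $3\alpha+2$ without. The algorithm of Christofides and Serdyukov [12, 13] has $\alpha=3/2$, so it yields 3.5 and 6.5. The latter matches van Zuylen's guarantee [5], again without solving a linear program.

These ratios are weaker than those of [6]. It would be interesting to know whether an equally elementary estimator can close the gap between the deterministic and randomized guarantees.
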